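# A Short Proof of Multicritical Microscopic Universality for Hermitian and Complex Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the microscopic spectral correlators of unitary and chiral unitary ensembles are universal when the macroscopic density (symmetrized in the chiral case) has a zero of order $2m$ at the origin, in the interior of its support. The result holds for confining real analytic potentials, for every $m\ge1$, with a factor $|\lambda|^{2\alpha}$, $\alpha>-1/2$, in the weight, and throughout the double-scaling window. For $m=1$ we derive the description of the limit by Painlevé II. The large-$N$ limit follows from two estimates in an extremal problem for polynomials, with no steepest descent analysis and no string equation.

## 1 Introduction

The chiral condensate of a gauge theory is proportional to the density of Dirac eigenvalues at zero [1]. In search of a matrix model for theories without a condensate, Akemann, Damgaard, Magnea and Nishigaki [2] studied ensembles whose macroscopic density behaves as
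$$\rho(\lambda)\sim\rho_0\lambda^{2m},\qquad\lambda\to0 .\tag{1.1}$$
Their main assertion is that the correlators on the scale $N^{-1/(2m+1)}$ forget the potential, apart from the unit of length set by $\rho_0$. For $m=1$ they described the limit by a linear differential equation whose coefficients come from Painlevé II. For higher $m$ they conjectured the form of this equation. Their derivation rests on an ansatz for the recursion coefficients, and they tested universality on a sextic potential.

Proofs for $m=1$ came later. Bleher and Its [3] treated the quartic potential, and Claeys and Kuijlaars [4] analytic potentials, both without the determinant factor. The work closest to ours is that of Claeys, Kuijlaars and Vanlessen [5], which covers all $\alpha>-1/2$ and analytic potentials with no other singular point. These proofs use Riemann–Hilbert steepest descent. The polynomials are approximated in the whole plane, by separate constructions at the origin, at the edges and elsewhere, and the pieces are then matched. Shcherbina [6] instead justified the expansion of the string equation, for $\alpha=0$ and even one-cut potentials that need not be analytic. For higher $m$, local parametrices at $\alpha=0$ go back to ref. [7], and the link with the Painlevé II hierarchy is developed in refs. [8, 9].

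Here we do not approximate the orthogonal polynomials at all. On the diagonal, the kernel is the largest squared value that a weighted polynomial of norm one can take. We compare this extremal problem with its limiting version by multiplying a competitor with a Gaussian. The Gaussian is too wide to be seen on the microscopic scale, but it suppresses everything at a macroscopic distance. Its only cost is an arbitrarily small shift of the double-scaling parameter. Edges, further cuts and further singular points then need no local analysis, and all $m$ and $\alpha$ are handled together.

Several ingredients are borrowed. The approach to universality through the extremal problem is due to Lubinsky, and to Levin and Lubinsky [10]. The Gaussian plays the role of the fast decreasing polynomials used by Totik [11]. Correcting a cut-off function by Hörmander's estimate [12] is standard for Bergman kernels [13]. The limiting functions are those of the Riemann–Hilbert approach. We construct them from scratch, using a $\bar\partial$ formulation in the spirit of ref. [14] and the vanishing argument of refs. [5, 7]. Their differential equations follow by the method of Flaschka and Newell [15]. No result about Painlevé equations is assumed.

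Section 2 treats the unitary ensemble. The whole large-$N$ argument is in subsection 2.5, which does not use subsections 2.3 and 2.4. Section 3 deduces the chiral case, and section 4 concludes. Appendix A constructs the limiting functions, and Appendix B proves the form of the differential equation conjectured in ref. [2].

## 2 Multicritical Unitary Ensembles

Consider hermitian $n\times n$ matrices with partition function
$$\mathcal Z=\int dM\,|\det M|^{2\alpha}e^{-N\,\mathrm{Tr}\,V(M)},\qquad\alpha>-\tfrac12 .\tag{2.1}$$
Let $P_j$ be the orthonormal polynomials for the norm
$$\|P\|^2=\int_{\mathbb R}|P(\lambda)|^2|\lambda|^{2\alpha}e^{-NV(\lambda)}d\lambda ,$$
and let $\psi_j=|\lambda|^\alpha e^{-NV/2}P_j$ be the wave functions. The spectral correlators are the determinants $\det[K_n(\lambda_i,\lambda_j)]$, where
$$K_n(\lambda,\mu)=\sum_{j<n}\psi_j(\lambda)\psi_j(\mu).$$

### 2.1 Multicritical potentials and double scaling

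For a density $\sigma$ on the line, write $U^\sigma(\lambda)=\int\log|\lambda-x|\,\sigma(x)dx$. The macroscopic density $\rho$ is the probability density characterized by the saddle point conditions
$$2U=V\ \text{ on } S=\operatorname{supp}\rho,\qquad 2U\le V\ \text{ on }\mathbb R,\qquad\text{where } U=U^\rho+\text{const}.$$
We call $V$ *multicritical of order* $m\ge1$ if the following hold.

1. $V$ is continuous and confining: $V(\lambda)/\log|\lambda|\to+\infty$ as $|\lambda|\to\infty$.
2. $S$ is a finite union of compact intervals, on which $\rho$ is bounded and almost everywhere positive. Outside $S$, the equality $2U=V$ holds at no more than finitely many points.
3. The origin is interior to $S$, both $V$ and $\rho$ are analytic there, and (1.1) holds with $\rho_0>0$.

For a confining real analytic $V$, only (1.1) has to be checked. Indeed, $S$ is then a finite union of intervals, and a single real analytic function equals $-\pi^2\rho^2$ on $S$ and $(V'/2-U')^2$ off $S$ [16]. In particular all the multicritical potentials of ref. [2] are included.

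Let $g=U^\omega+\text{const}$ be the Green function of $\mathbb C\setminus S$ with pole at infinity. It is continuous and vanishes on $S$. The probability density $\omega$ is positive and analytic inside $S$, with inverse square root singularities at the endpoints [17]. Hence $\omega\in L^{3/2}$. For $S=[-a,a]$ one has $\pi\omega(0)=1/a$.

We let $n,N\to\infty$ in such a way that
$$s_n\equiv\frac{n-N}{\tau}\to s\in\mathbb R,\qquad\text{where}\quad L=\Big(\frac{\pi\rho_0N}{4}\Big)^{\frac1{2m+1}},\quad\tau=\frac{L}{\pi\omega(0)} .\tag{2.2}$$
This is the double-scaling limit. The choice $n=N$ gives $s=0$.

**Theorem.** *Let $m\ge1$, $\alpha>-1/2$ and $s\in\mathbb R$. There are real entire functions $A$ (even) and $B$ (odd), depending only on $m,\alpha,s$, such that $\psi_+=|x|^\alpha A$ and $\psi_-=|x|^\alpha B$ have the following properties.*

*(i) For every multicritical potential of order $m$, in the limit (2.2),*
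$$\frac1LK_n\Big(\frac xL,\frac yL\Big)\longrightarrow\frac{\psi_-(x)\psi_+(y)-\psi_+(x)\psi_-(y)}{\pi(x-y)} .\tag{2.3}$$
*After division by $|xy|^\alpha$ the convergence is uniform on bounded sets. If $V$ is even, suitable multiples of $\psi_n(x/L)$ converge to $\psi_+$ along even $n$ and to $\psi_-$ along odd $n$.*

*(ii) The limiting wave functions satisfy*
$$\psi_+'=h\psi_+-a_+\psi_-,\qquad\psi_-'=a_-\psi_+-h\psi_- ,\tag{2.4}$$
*where $a_\pm$ are even polynomials with leading term $4x^{2m}$, and $h-\alpha/x$ is an odd polynomial of degree at most $2m-1$. Together with $\psi_+^2+\psi_-^2\to1$ at infinity, this system fixes the pair $(A,B)$ up to sign.*

*(iii) For $m=1$,*
$$a_\pm=4x^2+p_\pm,\qquad p_\pm=s+2q^2\pm2q',\qquad h=4qx+\frac\alpha x ,\tag{2.5}$$
*where $q(s)$ is the unique real solution on the whole line of*
$$q''=sq+2q^3-\alpha,\qquad q\to0\ \ (s\to+\infty),\qquad q\sim\sqrt{-s/2}\ \ (s\to-\infty).\tag{2.6}$$

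All microscopic correlators follow from (2.3). In particular the microscopic spectral density is $(\psi_+\psi_-'-\psi_-\psi_+')/\pi$.

### 2.2 The limiting wave functions

Put
$$\theta(z)=\frac{4z^{2m+1}}{2m+1}+sz,\qquad\phi_s(z)=\operatorname{sgn}(\operatorname{Im}z)\operatorname{Im}\theta(z)=\phi_0(z)+s|\operatorname{Im}z| .$$
We look for entire functions that behave on the real axis like the waves
$$e_\pm(z)=(\mp iz)^{-\alpha}e^{\mp i\theta(z)}\qquad\text{(principal branches)}.$$

The weight $|x|^{2\alpha}$ is encoded in
$$c(z)=\frac1{2\pi i}\int_{\mathbb R}\frac{e^{z^2-x^2}|x|^{2\alpha}}{x-z}\,dx,\qquad T=\begin{pmatrix}1&c\\0&1\end{pmatrix}.$$
The function $c$ jumps by $|x|^{2\alpha}=1/(e_+e_-)$ across the real axis, and $c(-z)=\overline{c(\bar z)}=-c(z)$. An integration by parts shows that $zc'-2\alpha c$ is entire. By Fubini's theorem and Cauchy's formula,
$$\oint_{|z|=r}f\,c\,dz=-\int_{-r}^rf(x)|x|^{2\alpha}dx\tag{2.7}$$
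whenever $f$ is holomorphic on $|z|\le r$.

Choose a smooth function $\kappa$ of $\arg z$, invariant under $z\mapsto-z$ and $z\mapsto\bar z$. Let it equal $1$ near the two real directions and vanish at angular distance more than $\pi/(4m+2)$ from them. Define
$$\Psi^0=\begin{pmatrix}e_+&0\\\kappa e_-&1/e_+\end{pmatrix}\ \ (\operatorname{Im}z>0),\qquad\Psi^0=\begin{pmatrix}\kappa e_+&-1/e_-\\e_-&0\end{pmatrix}\ \ (\operatorname{Im}z<0).$$
Since $\phi_s$ is bounded below on the support of $\kappa$, the two columns of $\Psi^0$ are, at infinity,
$$O(|z|^{-\alpha}e^{\phi_s})\qquad\text{and}\qquad O(|z|^{\alpha}e^{-\phi_s}).\tag{2.8}$$

**Lemma 1.** *For each real $s$ there is a unique entire matrix function $E$ such that $\Psi=ET$ satisfies $X\equiv\Psi(\Psi^0)^{-1}\to I$ at infinity. It is smooth in $(z,s)$ and has determinant one. Moreover*
$$X=I+X_1/z+O(z^{-2}),\qquad\partial_zX=O(z^{-2}),\qquad\partial_sX=O(z^{-1}).$$

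The proof is one application of the Fredholm alternative, given in Appendix A.

Let $\sigma_1,\sigma_3$ be the Pauli matrices. By uniqueness, $\Psi$ inherits from $\Psi^0$ the symmetries
$$\Psi(z)=\sigma_1\Psi(-z)\sigma_3=\sigma_1\overline{\Psi(\bar z)}\sigma_3 .\tag{2.9}$$
Call its columns $Y$ and $Z$. They obey the bounds (2.8), and $Y$ and $Z-cY$ are entire. By (2.9),
$$Y=(A-iB,\ A+iB)^{T}$$
with $A$ real and even, and $B$ real and odd. This defines $A$ and $B$. From $\det E=1$ we get $A(0)\ne0$. From $X=I+O(1/z)$ we get
$$\psi_+(x)+i\psi_-(x)=e^{i(\theta(x)-\pi\alpha/2)}+O(1/x),\qquad x\to+\infty .\tag{2.10}$$

The candidate for the limiting kernel is the entire function
$$k_s(z,\zeta)=\frac{B(z)A(\zeta)-A(z)B(\zeta)}{\pi(z-\zeta)}=\frac{\det(Y(\zeta),Y(z))}{2\pi i\,(z-\zeta)} .$$
It is continuous in $s$, and for fixed $\zeta$ it is $O(|z|^{-1-\alpha}e^{\phi_s(z)})$ at infinity. It also has an approximate reproducing property.

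**Lemma 2.** *Let $\zeta$ lie in a fixed compact set and let $r$ be large. If $f$ is holomorphic on $|z|\le r$, then*
$$\Big|f(\zeta)-\int_{-r}^rf(x)k_s(x,\zeta)|x|^{2\alpha}dx\Big|\le Cr^\alpha\max_{|z|=r}|f|e^{-\phi_s},\tag{2.11}$$
*with $C$ independent of $f$, $r$ and $\zeta$. Furthermore*
$$\int_{\mathbb R}|k_s(x,\zeta)|^2|x|^{2\alpha}dx=k_s(\zeta,\bar\zeta).\tag{2.12}$$

*Proof.* Integrate
$$f(z)\,\frac{\det(Y(\zeta),Z(z))}{2\pi i\,(z-\zeta)}$$
around $|z|=r$. By (2.8) the result is bounded by the right side of (2.11). Now split $Z=(Z-cY)+cY$. The first part is entire and contributes the residue $f(\zeta)\det E(\zeta)=f(\zeta)$. By (2.7), the second contributes minus the integral in (2.11). For (2.12), take $f=k_s(\cdot,\bar\zeta)$ and let $r\to\infty$. ∎

### 2.3 The differential equation

Consider the two matrices
$$\mathcal P=(z\partial_z\Psi+\alpha\Psi\sigma_3)\Psi^{-1}=zE'E^{-1}+E\begin{pmatrix}\alpha&zc'-2\alpha c\\0&-\alpha\end{pmatrix}E^{-1},$$
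$$\mathcal Q=\partial_s\Psi\,\Psi^{-1}=\partial_sE\,E^{-1}.$$
Both are entire and traceless. With $\Psi^0$ in place of $\Psi$ they would equal $-iz\theta'\sigma_3$ and $-iz\sigma_3$, up to a rapidly decreasing term from $\partial_z\kappa$. Lemma 1 therefore gives
$$\mathcal P=-iz\theta'X\sigma_3X^{-1}+O(1/z),\qquad\mathcal Q=-iz\sigma_3-i[X_1,\sigma_3]+O(1/z).\tag{2.13}$$
By Liouville's theorem both are polynomials.

Pass from the components of $Y$ to $(A,B)$. This change of basis turns $\sigma_1$ into $\sigma_3$, and $-i\sigma_3$ into $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. By (2.9) both matrices become real, with even diagonal and odd off-diagonal entries. In the new basis they therefore read
$$\mathcal P=x\begin{pmatrix}h&-a_+\\a_-&-h\end{pmatrix},\qquad\mathcal Q=\begin{pmatrix}q&-x\\x&-q\end{pmatrix}.$$
Here $a_\pm=4x^{2m}+\dots$ are even polynomials, $xh$ is an even polynomial of degree at most $2m$, and $q$ is a smooth real function of $s$.

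The identity $zY'+\alpha Y=\mathcal PY$ is the system (2.4). Since $A(0)\neq0$, it also shows that $xh$ equals $\alpha$ at $x=0$. The system determines the Taylor coefficients of $A$ and $B$ recursively from $A(0)$, because $j+2\alpha\neq0$ for $j\ge1$. The normalization comes from (2.10). This proves part (ii).

Two relations among the coefficients will be needed. Taking the determinant of $\mathcal P$ in (2.13) gives
$$a_+a_--h^2=(4x^{2m}+s)^2+O(x^{2m-2}),\qquad x\to\infty .\tag{2.14}$$
Equality of the mixed derivatives of $\Psi$ gives $\partial_s\mathcal P-x\partial_x\mathcal Q=[\mathcal Q,\mathcal P]$, that is,
$$\partial_sh=x(a_+-a_-),\qquad\partial_sa_\pm=1\pm2(qa_\pm-xh).\tag{2.15}$$

### 2.4 The case $m=1$ and Painlevé II

Write $a_\pm=4x^2+p_\pm$ and $h=h_1x+\alpha/x$. The $x^2$ terms of the second relation in (2.15) give $h_1=4q$. The first relation then gives $p_+-p_-=4q'$, while (2.14) gives $p_++p_-=2s+4q^2$. This is (2.5).

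Put $p=p_-$ and $\beta=2\alpha+1>0$. The constant term in (2.15) now yields
$$p'=\beta-2qp,\qquad\text{with}\quad p=s+2q^2-2q' .\tag{2.16}$$
Eliminating $p$ gives $q''=sq+2q^3-\alpha$. By construction $q$ has no real poles.

The boundary conditions follow from positivity. The system (2.4) at the origin gives $\beta B'(0)=pA(0)$. Hence, by (2.12),
$$0\le k_s(0,0)=\frac{pA(0)^2}{\pi\beta}.$$
At a zero of $p$ we would have $p'=\beta>0$, so in fact $p>0$ everywhere. By (2.16), the function $y=\sqrt p$ satisfies
$$\frac{y''}{y}=\frac{y^2-s}2-\frac{\beta^2}{4y^4}.\tag{2.17}$$
This is a form of the equation reached in ref. [2] by a Miura transformation.

We use an elementary fact. *Let $b>0$. If $w''\ge w^3/4$ wherever $w>b$ on a half-line $[s_0,\infty)$, then eventually $w\le b$.* Indeed, starting from a point with $w>b$ and $w'\ge0$, both $w$ and $w'^2-w^4/8$ would be nondecreasing, and $w$ would blow up in finite time. So $w'<0$ wherever $w>b$. Thus $w$ cannot enter that region. Nor can it stay there, since $w''\ge b^3/4$ would eventually make $w'$ positive.

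Applied to $w=\pm q$ on $s\ge|\alpha|/b$, for arbitrary $b$, this fact shows that $q\to0$ as $s\to+\infty$.

Applied to $w(r)=y(-r)$ with $b^6=\beta^2$, it shows that $p$ is bounded as $s\to-\infty$. By (2.16), the ratio $\hat q(r)=q(-r)/\sqrt{r/2}$ obeys
$$\frac{d\hat q}{dr}=\sqrt{r/2}\,\Big(1+\frac{p(-r)}r-\hat q^2\Big)-\frac{\hat q}{2r}.$$
For any $\epsilon>0$ and all large $r$, the right side is at least $1$ when $0\le\hat q\le1-\epsilon$, and at most $-1$ when $\hat q\ge1+\epsilon$. Also, $\hat q$ is positive at arbitrarily large $r$: otherwise $p'\ge\beta$ near $-\infty$, which contradicts $p>0$. Hence $\hat q\to1$, and (2.6) holds.

For uniqueness, take any real solution of (2.6) and define $p$ by (2.16). On a unit interval $|q'|\le2\sup|q|+\sup|q''|$. So $p\sim s$ at $+\infty$, and $p$ is polynomially bounded at $-\infty$. Integrating (2.16) gives
$$p(s)=\beta\int_{-\infty}^s\exp\Big(-2\int_r^sq\Big)dr>0,$$
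and l'Hôpital's rule gives $p\sim\beta/\sqrt{2|s|}$ at $-\infty$.

For two solutions, $d=\log(y_1/y_2)$ therefore tends to zero at both ends. At a critical point of $d$ we have $d''=y_1''/y_1-y_2''/y_2$. This has the sign of $d$, because the right side of (2.17) is strictly increasing in $y$. So $d$ has no positive maximum and no negative minimum, and $d\equiv0$. Since $q=(\beta-p')/2p$, part (iii) is proved. The function $q$ is the generalized Hastings–McLeod solution [18, 5].

### 2.5 Universality

We now prove part (i), for any $m$. Note that $\log N=o(L)$ and $L=o(N)$. The Gaussian will gain a factor $e^{-\mathrm{const}\cdot L}$, so any loss of size $e^{o(L)}$ is harmless.

**The comparison function.** For $|t-s|\le1$ put
$$\Phi_t=NU+t\tau g .$$
This function is harmonic off $S$, equals $NV/2$ on $S$, and grows like $(N+t\tau)\log|\lambda|$.

For a density $\sigma\in L^{3/2}(S)$, Hölder's inequality gives, throughout $\mathbb C$,
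$$|U^\sigma(\lambda)|\le C\|\sigma\|_{3/2}\log(2+|\lambda|),\qquad|U^\sigma(\lambda)-U^\sigma(\mu)|\le C\|\sigma\|_{3/2}|\lambda-\mu|^{1/3}.\tag{2.18}$$
The second bound follows by rescaling the $L^3(\mathbb R)$ norm of $\log|(\lambda-x)/(\mu-x)|$. Call a disc of radius $N^{-3}$ *small*. By (2.18), $\Phi_t$ varies by $O(1)$ on small discs.

Near the origin we have
$$U=\tfrac12\operatorname{Re}V+\pi\operatorname{sgn}(\operatorname{Im}\lambda)\operatorname{Im}\int_0^\lambda\rho,\qquad g=\pi\operatorname{sgn}(\operatorname{Im}\lambda)\operatorname{Im}\int_0^\lambda\omega .\tag{2.19}$$
In each identity the two sides have the same distributional Laplacian. Their difference is thus harmonic, even in $\operatorname{Im}\lambda$, and zero on the real axis, so it vanishes by reflection.

**The local coordinate.** Define a real conformal map $\xi=\lambda+O(\lambda^2)$ by $\int_0^\lambda\rho=\rho_0\xi^{2m+1}/(2m+1)$, and set
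$$z=L\xi,\qquad J(z)=e^{-NV(\lambda)/2}\Big(\frac\lambda z\Big)^\alpha\Big(\frac{d\lambda}{dz}\Big)^{1/2},\qquad\gamma(z)=e^{-z^2/L}.$$
We regard functions of $\lambda$ near the origin as functions of $z$. On the real axis,
$$|JP|^2|z|^{2\alpha}dz=|P|^2|\lambda|^{2\alpha}e^{-NV}d\lambda .\tag{2.20}$$
In this coordinate the kernel is $\mathcal K_n(z,z')=\sum_{j<n}(JP_j)(z)(JP_j)(z')$. The Cauchy–Schwarz inequality gives its extremal property,
$$\mathcal K_n(\zeta,\bar\zeta)=\max_{\deg P<n}\frac{|(JP)(\zeta)|^2}{\|P\|^2}.\tag{2.21}$$

By (2.2) we have $\pi N\int_0^\lambda\rho=4z^{2m+1}/(2m+1)$. Also $\pi\tau\int_0^\lambda\omega-z$ is real on the real axis and has $z$-derivative $O(\xi)$. Hence (2.19) gives, for small $\delta>0$ and $|z|\le\delta L$,
$$\big|\Phi_t+\log|J|-\phi_t\big|\le C_0\delta|\operatorname{Im}z|+o(L),\tag{2.22}$$
where $C_0$ does not depend on $\delta$, $t$ or $N$. On the same disc,
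$$\log|\gamma|\le-|z|^2/L+2\delta|\operatorname{Im}z| .\tag{2.23}$$
Moreover $|\gamma|\le1$ on the real axis, and $\gamma\to1$ on compact sets.

Fix $\delta$ so small that $\varepsilon=(C_0+2)\delta<1$. The terms in $|\operatorname{Im}z|$ in (2.22) and (2.23) together just change $\phi_t$ into $\phi_{t+\varepsilon}$. We shall show that, for every complex $\zeta$,
$$k_{s-2\varepsilon}(\zeta,\bar\zeta)-o(1)\le\mathcal K_n(\zeta,\bar\zeta)\le k_{s+\varepsilon}(\zeta,\bar\zeta)+o(1).\tag{2.24}$$

**The upper bound.** Let $\deg P<n$ and $\|P\|=1$. Let $\Lambda$ be the maximum of $|P|e^{-NV/2}$ on $S$, attained at $x_0$. The maximum principle in $\mathbb C\setminus S$ gives
$$|P|\le\Lambda e^{\Phi_{s_n}}\quad\text{on }\mathbb C .$$
In particular $|P|\le C|P(x_0)|$ on the small disc around $x_0$. By Cauchy's estimate for $P'$, it follows that $|P|e^{-NV/2}\ge\Lambda/C$ on a subinterval of $S$ of length $N^{-3}/C$. Since $\|P\|=1$, we obtain $\Lambda\le N^C=e^{o(L)}$.

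Now take $f=\gamma JP$. By (2.22) and (2.23),
$$|f|e^{-\phi_{s+\varepsilon}}\le e^{-\delta^2L+o(L)}\quad\text{on }|z|=\delta L .$$
By (2.20), $\int_{-\delta L}^{\delta L}|f|^2|x|^{2\alpha}dx\le1$. Lemma 2, with parameter $s+\varepsilon$ and $r=\delta L$, and the Cauchy–Schwarz inequality give
$$|f(\zeta)|\le k_{s+\varepsilon}(\zeta,\bar\zeta)^{1/2}+o(1),$$
uniformly in $P$ and for $\zeta$ in compact sets. By (2.21) this is the upper bound in (2.24).

**A subharmonic weight.** For the lower bound we fix $t=s-\varepsilon$. The function $\Phi_t$ need not be subharmonic, but a small correction repairs this.

**Lemma 3.** *There are subharmonic functions $\Phi$ on $\mathbb C$, varying by $O(1)$ on small discs, such that*

*(a) $\Phi=\Phi_t+o(L)$ on a fixed neighbourhood of the origin;*

*(b) $\lim_{\lambda\to\infty}\Phi/\log|\lambda|=N+t\tau+o(L)$;*

*(c) $\Phi\le NV/2-(|\alpha|+3)\log(2+|\lambda|)+o(L)$ on $\mathbb R$.*

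*Proof.* Let $\sigma\ge0$ be the negative part of $N\rho+t\tau\omega$. Then $\sigma/L\le C\omega$, and $\sigma/L\to0$ almost everywhere because $N/L\to\infty$. By dominated convergence $\|\sigma\|_{3/2}=o(L)$.

Let $x_j$ be the points outside $S$, if any, at which $2U=V$. For $0<\eta\le1$ put
$$\Phi=\Phi_t+U^\sigma+\eta L\sum_j\log\big(|\lambda-x_j|+1/N\big).$$
This is subharmonic and varies by $O(1)$ on small discs. We claim that for fixed $\eta$ and large $N$ it satisfies (a)–(c) with errors $O(\eta L)$. Letting $\eta\to0$ slowly enough then proves the lemma.

For (a) and (b) the claim follows from (2.18). For (c), note that outside a fixed compact interval $\Phi\le2N\log|\lambda|$ and $V\ge6\log|\lambda|$. Inside that interval we use $U\le V/2$ and distinguish three regions. Close to $S$ we have $g\le\eta$. Close to an $x_j$, the last term of $\Phi$ is below $-|t|\tau g$. On the rest, $N(V/2-U)$ is at least a positive multiple of $N$, which dominates the terms of order $L$. ∎

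**The lower bound.** We use Hörmander's estimate in one variable [12, Theorem 4.4.2]. *If $\Phi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial v=F$ has a solution with*
$$\int_{\mathbb C}\frac{|v|^2e^{-2\Phi}}{(1+|\lambda|^2)^2}\,d^2\lambda\le\int_{\mathbb C}|F|^2e^{-2\Phi}\,d^2\lambda .\tag{2.25}$$

Take $f=k_{s-2\varepsilon}(\cdot,\bar\zeta)$ and write $k_*=f(\zeta)\ge0$. Then $|f|\le Ce^{\phi_{t-\varepsilon}}$. Let $0\le\chi\le1$ be a smooth function, supported in $|\xi|<\delta$ and equal to $1$ on $|\xi|\le\delta/2$. Put
$$u=\chi\,\gamma f/J,$$
extended by zero to the whole $\lambda$-plane. By (2.20) and (2.12),
$$\|u\|^2\le k_*,\qquad(Ju)(\zeta)\to k_* .$$
The function $\bar\partial u$ is supported where $\delta L/2\le|z|\le\delta L$. There (2.22), (2.23) and (a) give
$$|\bar\partial u|\le e^{\Phi-\delta^2L/4+o(L)}.$$

Solve $\bar\partial v=\bar\partial u$ with the bound (2.25). Then $P=u-v$ is entire. On the small disc $D$ around any point $\lambda$, the Cauchy–Pompeiu formula, averaged over radii, gives
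$$|v(\lambda)|\le CN^3\|v\|_{L^2(D)}+C\sup_D|\bar\partial u| .$$
As $\Phi$ varies by $O(1)$ on $D$, it follows that
$$|v(\lambda)|\le(1+|\lambda|^2)\,e^{\Phi(\lambda)-\delta^2L/4+o(L)}\quad\text{on }\mathbb C .$$

By (b) and Liouville's theorem, $P$ is a polynomial of degree at most $N+(s-\varepsilon)\tau+o(L)$, which is less than $n$ for large $N$. By (c), $\|v\|\to0$. By (a) and (2.22), $(Jv)(\zeta)\to0$. Thus
$$\|P\|^2\le k_*+o(1),\qquad(JP)(\zeta)\to k_* ,$$
and (2.21) gives the lower bound in (2.24). If $k_*=0$ that bound is trivial.

**Leaving the diagonal.** The kernel $\mathcal K_n$ does not depend on $\delta$, and $k_s$ is continuous in $s$. So (2.24) implies $\mathcal K_n(\zeta,\bar\zeta)\to k_s(\zeta,\bar\zeta)$ for all $\zeta\in\mathbb C$. The upper bound, together with
$$|\mathcal K_n(z,z')|^2\le\mathcal K_n(z,\bar z)\,\mathcal K_n(z',\bar z'),$$
shows that the $\mathcal K_n$ form a normal family. An entire function on $\mathbb C^2$ is determined by its values on $z'=\bar z$. Hence $\mathcal K_n\to k_s$ locally uniformly.

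For $\lambda=x/L$ with $x$ bounded, we have $z\to x$ and $J=L^{-\alpha-1/2}e^{-NV/2}(1+o(1))$. This proves (2.3).

Finally let $V$ be even, and fix $y\neq0$ with $A(y)B(y)\ne0$, which is possible by (2.10). By the Christoffel–Darboux formula, $(x-y)L^{-1}K_n(x/L,y/L)$ is a linear combination of $\psi_n(x/L)$ and $\psi_{n-1}(x/L)$. These have opposite parity. Taking even and odd parts in $x$ gives the convergence of the wave functions, and completes the proof of the theorem. ∎

## 3 Multicritical Chiral Unitary Ensembles

As in ref. [2], the chiral ensemble is reduced to the even polynomials of a unitary one. Let $W$ be a complex $n\times(n+\nu)$ matrix, with fixed $\nu\ge0$ and $N_f+\nu>-1$, and consider
$$\mathcal Z=\int dW\,{\det}^{N_f}(WW^\dagger)\,e^{-N\,\mathrm{Tr}\,\tilde V(WW^\dagger)} .$$
Set $\alpha=N_f+\nu+\frac12$ and $V(\lambda)=\frac12\tilde V(\lambda^2)$. The singular values of $W$ have joint density proportional to
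$$\prod_{i<j}(\lambda_i^2-\lambda_j^2)^2\prod_i\lambda_i^{2\alpha}e^{-2NV(\lambda_i)},\qquad\lambda_i>0 .$$
Their correlation kernel is therefore
$$K^{\rm ch}_n(\lambda,\mu)=2\sum_{j<n}\psi_{2j}(\lambda)\psi_{2j}(\mu)=K_{2n}(\lambda,\mu)+K_{2n}(\lambda,-\mu),$$
where the right side refers to (2.1) with $(2n,2N)$ in place of $(n,N)$. Adding the two limits (2.3) gives the following.

**Corollary.** *Suppose that $V$ is multicritical of order $m$, and that (2.2) holds with $(2n,2N)$ in place of $(n,N)$, including in the definition of $L$. Then, locally uniformly for $x,y>0$,*
$$\frac1LK_n^{\rm ch}\Big(\frac xL,\frac yL\Big)\longrightarrow\frac2\pi\,\frac{x\,\psi_-(x)\psi_+(y)-y\,\psi_+(x)\psi_-(y)}{x^2-y^2},$$
*where $\psi_\pm$ are the functions of the theorem at $\alpha=N_f+\nu+\frac12$.*

## 4 Conclusions

For the potentials of subsection 2.1, the microscopic correlators of both ensembles depend only on $m$, $\alpha$ and $s$. The potential enters through $\rho_0$, which fixes the unit of length, and through $\omega(0)$, which is needed only to fix the unit of the double-scaling parameter. This is the universality put forward in ref. [2], at every order of multicriticality. For $m=1$ it gives the kernel limit under weaker hypotheses than those of ref. [5], since other singular points are allowed.

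The argument is short because it asks only for the limit at the origin. It does not give the rate of convergence or the expansion of the recursion coefficients, which ref. [5] obtains for $m=1$. Unlike ref. [6], it requires analyticity near the origin. For $m\ge2$ the limiting functions are specified by the linear integral equation of Appendix A, and we have not studied the boundary value problem for the Painlevé II hierarchy.

## Appendix A. Construction of the limiting functions

*Proof of Lemma 1.* The relation $c(x+i0)-c(x-i0)=1/(e_+e_-)$ shows that $\Psi^0T^{-1}$ has no jump on $\mathbb R\setminus\{0\}$, and so is holomorphic across it. It is thus a smooth function of $z\ne0$ and $s$, with values in $SL_2(\mathbb C)$.

We modify it in the unit disc. First multiply $s$ by a smooth function of $|z|$ that vanishes for $|z|\le\frac12$ and equals $1$ for $|z|\ge1$. The result is independent of $s$ near $|z|=\frac13$. Then extend it smoothly from $|z|\ge\frac13$ to the whole plane, which is possible because $SL_2(\mathbb C)$ is simply connected. Call the outcome $E^0$, and put
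$$\Gamma=\bar\partial E^0\,(E^0)^{-1}.$$

For $|z|>1$ and $\pm\operatorname{Im}z>0$, the only nonzero entry of $\Gamma$ is $\bar\partial\kappa\cdot e_\mp/e_\pm$, of modulus $|\bar\partial\kappa|e^{-2\phi_s}$. On the support of $\bar\partial\kappa$ we have $\phi_s\ge|z|^{2m+1}/C$ for large $z$. Hence $\Gamma$ is a Schwartz function of $z$, depending smoothly on $s$.

The matrix $E=XE^0$ is entire exactly when $\bar\partial X+X\Gamma=0$. So we solve
$$X(z)+\frac1\pi\int_{\mathbb C}\frac{X(\zeta)\Gamma(\zeta)}{z-\zeta}\,d^2\zeta=I\tag{A.1}$$
in bounded continuous functions. The integral operator maps the unit ball to an equicontinuous family that is uniformly $O(1/z)$, and is therefore compact. By the Fredholm alternative, it suffices to show that any row vector $\mu$ solving the homogeneous equation is zero.

Such a row is $O(1/z)$, and $\mu E^0$ is entire. Write $(F,H)=\mu E^0T$. Then $F$ and $H-cF$ are entire, and by (2.8),
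$$F=O(|z|^{-1-\alpha}e^{\phi_s}),\qquad H=O(|z|^{-1+\alpha}e^{-\phi_s}).$$
By (2.7),
$$\int_{-r}^r|F|^2|x|^{2\alpha}dx=-\oint_{|z|=r}\overline{F(\bar z)}\,H(z)\,dz=O(1/r).$$
Thus $F=0$, and $H$ is entire. The mean of $\phi_s$ over $|z|=r$ is
$$\frac{8r^{2m+1}}{\pi(2m+1)^2}+\frac{2sr}\pi ,$$
so the circular means of $\log|H|$ tend to $-\infty$. Jensen's formula forces $H=0$, and hence $\mu=0$.

Equation (A.1) therefore has a unique solution. It is smooth in $s$ in the supremum norm, because the operator is smooth in $s$. By Cauchy's formula $E$ is smooth in $(z,s)$. The function $\det E=\det X$ is entire and tends to $1$, so it equals $1$.

Interior estimates for $\bar\partial X=-X\Gamma$ show that all derivatives of $X$ are bounded, so $X\Gamma$ is a Schwartz function. Expanding $1/(z-\zeta)$ in (A.1), and in its $z$- and $s$-derivatives, gives the stated behaviour at infinity.

Finally, if $\tilde E$ is another matrix as in the lemma, then $\tilde EE^{-1}$ is entire and tends to $I$. Hence $\tilde E=E$. ∎

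## Appendix B. The second-order equation for general $m$

Eliminating one of the two functions from (2.4) gives
$$\psi_\pm''-\frac{a_\pm'}{a_\pm}\psi_\pm'+G_\pm\psi_\pm=0,\qquad G_\pm=a_+a_--h^2\mp h'\pm\frac{h\,a_\pm'}{a_\pm}.$$
The product $ha_\pm'$ is an even polynomial of degree at most $4m-2$. Dividing it by $a_\pm$ with remainder and using (2.14), we find
$$G_\pm=(4x^{2m}+s)^2+Q_\pm(x)+\frac{R_\pm(x)}{a_\pm(x)}+\frac{\pm\alpha-\alpha^2}{x^2},$$
where $Q_\pm$ and $R_\pm$ are even polynomials of degree at most $2m-2$. At $s=0$ this is the form conjectured in Appendix B of ref. [2].

For $m=1$, inserting (2.5) gives
$$G_\pm=16x^4+8sx^2+p_+p_--8\alpha q\pm4q\pm\frac{8(\alpha-qp_\pm)}{4x^2+p_\pm}+\frac{\pm\alpha-\alpha^2}{x^2}.$$
The quartic potential of ref. [2] has $L=(2N)^{1/3}$, so the microscopic variable used there is $2^{-1/3}x$. For even $n=N$, the equation for $\psi_+$ is exactly the one found in that paper, whose quantities are
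$$u_\pm=2^{4/3}p_\pm(0),\qquad v=-2^{11/3}q(0),\qquad f_1(z)=-2^{-4/3}q(-2^{-1/3}z).$$
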